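# Exp-ParaDiag without Jacobian Averaging: Polylogarithmically Many Time-Invariant Solves for Monotone Scalar Reaction–Diffusion Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** ParaDiag methods diagonalize only time-invariant problems, and they are usually extended to other problems by averaging the Jacobian. We show that averaging is unnecessary for scalar dissipative reaction terms, provided that the linear spatial operator is independent of time and satisfies a discrete maximum principle. For the first-order exponential integrator with an arbitrary nonnegative space-time potential, we build a preconditioner from diagonal scalings and from ParaDiag solves in which the potential is replaced by a scalar. With $N_t$ time steps, $N_x$ spatial unknowns and $\Lambda=\log(N_tN_x/\varepsilon)$, accuracy $\varepsilon$ relative to the data is reached in exact arithmetic after $\mathcal O(\Lambda^8)$ batches of $\mathcal O(\Lambda^2)$ independent solves, setup included. The method is deterministic, and the bound depends on neither the size nor the regularity of the potential. In contrast, the averaged preconditioner can need $\Omega(N_t/\log N_t)$ GMRES iterations. Polylogarithmic bounds follow for the linear BDF2 scheme, for the first-order scheme with any continuous nonincreasing pointwise nonlinearity, and, under a Lipschitz step restriction, for nonlinear BDF schemes up to order six.

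## 1. Introduction

Long simulations of parabolic equations are limited by the serial character of time stepping. Parallel-in-time (PinT) methods address this by treating many steps at once; see the survey [2]. Among them, the ParaDiag methods [3, 4, 5] diagonalize the temporal factor of the all-at-once matrix, which leaves independent spatial problems. Garai and Chamakuri [1] combined this idea with exponential integrators under the name Exp-ParaDiag.

Diagonalization needs the same spatial matrix at every step, and a time-dependent or nonlinear reaction term destroys this property. The standard remedy, due to Gander and Halpern [6], replaces the Jacobians by their time average. It is also used in [1]. The nonlinear convergence theorem there concerns an outer iteration whose nonlinear space-time systems are assumed to be solved exactly, and time-dependent coefficients are left for future work.

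Other guarantees depend on the strength of the nonlinearity. Egger and Schafelner [7] treat time-periodic problems with strongly monotone Lipschitz operators. The parareal convergence factor of Li, Lin, Wu and Zhou [8] contains a constant that depends on the nonlinearity. Lu et al. [9] relate stability to the conditioning of the all-at-once problem and compute Newton corrections by a parallel scan, which in general multiplies dense $N_x\times N_x$ matrices.

The corresponding elliptic question goes back to Concus and Golub [10], who replace a potential by one scalar shift and obtain a rate that depends on its variation. Randomized solvers for directed Laplacians [11] handle diagonally dominant matrices in time almost linear in the number of entries. They work by sparsifying the given matrix, and do not reduce it to time-invariant problems.

We study the scalar equation
$$u_t=\mathcal Lu+\mathcal N(t,x,u),\qquad 0<t\le T, \tag{1.1}$$
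under two assumptions on its spatial discretization.

* **(H1)** The matrix $\mathcal L_h\in\mathbb R^{N_x\times N_x}$ is independent of time. Its off-diagonal entries are nonnegative and its row sums are nonpositive.
* **(H2)** At each grid point, $u\mapsto\mathcal N(t,x,u)$ is a continuous nonincreasing function on $\mathbb R$.

Assumption (H1) holds for the centered difference approximation of $\mathcal L=a\Delta-c$ used in [1], in any dimension. It also allows variable diffusion and upwinded advection. Assumption (H2) is the one-sided Lipschitz condition of [1] with constant zero, for pointwise nonlinearities. No regularity in $t$ or $x$ is required.

Our main result is that a variable nonnegative potential can be exchanged for polylogarithmically many scalar shifts (Theorems 3.4 and 3.5). We use a geometric sequence of shifts, and auxiliary functions determine where in space-time each shift is appropriate. These are shifted parabolic versions of the landscape function of Filoche and Mayboroda [12]. Each one is computed with the preconditioner built from its predecessors. The additive, redundant form of the preconditioner follows Bramble, Pasciak and Xu [13] and Griebel [14], although no coarse grid is involved.

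Section 2 fixes the setting and shows how averaging fails. Section 3 constructs and analyzes the preconditioner, and Section 4 treats BDF2. Section 5 deals with nonlinear problems, and Section 6 with orders up to six. Section 7 gives the total cost for the model problem of [1].

## 2. Formulation of Exp-ParaDiag with a Variable Reaction Term

Let $A=\exp(\Delta t\mathcal L_h)$ and $N=N_t\ge2$. The first-order integrating factor scheme of [1] is
$$\mathbf u_n=A\mathbf u_{n-1}+\Delta t\,\mathcal N_n(\mathbf u_n),\qquad n=1,\dots,N. \tag{2.1}$$
Let $Z$ be the set of the $m=N_tN_x$ space-time grid points, and let $C_0$ be the lower shift matrix of order $N$. The all-at-once form of (2.1) is
$$\mathcal Qu+f(u)=b,\qquad \mathcal Q=I-\mathcal P,\qquad \mathcal P=C_0\otimes A. \tag{2.2}$$
Here $f$ acts componentwise by $f_z(t)=\Delta t(\mathcal N_z(0)-\mathcal N_z(t))$, and $b=(A\mathbf u_0,0,\dots,0)+\Delta t\,\mathcal N(0)$. Each $f_z$ is continuous and nondecreasing, so (2.2) has a unique solution, obtained step by step. In the linear case it reads
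$$(\mathcal Q+V)u=b,\qquad V\ge0\ \text{diagonal}. \tag{2.3}$$

We identify a function $W$ on $Z$ with a diagonal matrix, and write $K[W]$ for the matrix $K$ applied to the *vector* $W$. Inequalities are entrywise. By (H1),
$$\mathcal P\ge0,\qquad \mathcal P[1]\le1,\qquad \mathcal Q^{-1}[1]=\sum_{n\ge0}\mathcal P^n[1]\le N. \tag{2.4}$$
For functions $0\le B\le B'$, Neumann series and the inequality $\mathcal Q[1]\ge0$ give
$$0\le(\mathcal Q+B')^{-1}\le(\mathcal Q+B)^{-1}\le\mathcal Q^{-1},\qquad (\mathcal Q+B)^{-1}[B]\le1. \tag{2.5}$$
Throughout, $0<\varepsilon\le\frac12$ and $\Lambda=\log(m/\varepsilon)$. The constants in $\mathcal O$ and $\lesssim$ are absolute unless stated otherwise, and arithmetic is exact.

### 2.1. Shifted solves

Fix $\alpha\in(0,1)$ and let $C_0^\alpha$ be $C_0$ with $\alpha$ in the upper right corner. Then $C_0^\alpha=\mathcal V\operatorname{diag}(\lambda_n)\mathcal V^{-1}$, where $\mathcal V$ is a diagonally scaled Fourier matrix and $|\lambda_n|=\alpha^{1/N}$. For a scalar $\sigma\ge0$, the system $(\mathcal Q+\sigma)x=r$ is solved by
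$$
\begin{aligned}
&\text{Step-(1)}&&S=(\mathcal V^{-1}\otimes I)r,\\
&\text{Step-(2)}&&S'_n=((1+\sigma)I-\lambda_nA)^{-1}S_n,&&n=1,\dots,N,\\
&\text{Step-(3)}&&v=(\mathcal V\otimes I)S',\\
&\text{Step-(4)}&&x_n=v_n-\alpha(1+\sigma)^{-n}e^{n\Delta t\mathcal L_h}v_N,&&n=1,\dots,N.
\end{aligned}
$$
The first three steps are those of [1], and they solve the recurrence with initial value $v_0=\alpha v_N$. The fourth removes this initial value by an exponential propagation, as in ParaExp [15]. Steps (2) and (4) are parallel in $n$. The transposed system has the same form after reversing time and transposing $A$.

We call a solve with $\mathcal Q+\sigma$ or its transpose a *shifted solve*. A *batch* consists of $\mathcal O(\Lambda^2)$ mutually independent shifted solves and $\mathcal O(\Lambda^2)$ vector operations. Vector operations are products with $\mathcal P$ or $\mathcal P^\top$, inner products, and componentwise operations, including evaluations of $f$.

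### 2.2. The effect of averaging

A single jump of the potential in time already defeats averaging.

**Proposition 2.1.** *Let $N_x=1$, $A=1$, $N=2n_0$ and $b=(1,0,\dots,0)$. Let $V_n=0$ for $n\le n_0$ and $V_n=2$ otherwise, so that the averaged preconditioner is $K=(2I-C_0^\alpha)^{-1}$, with $0\le\alpha\le1$. If a vector*
$$x\in\operatorname{span}\{(K(\mathcal Q+V))^iKb:\ 0\le i<k\}$$
*satisfies $\|x-u\|_\infty\le\frac12$, then $k\lceil\log_2(4k)\rceil\ge N/2$.*

*Proof.* For $2\le n\le n_0$, the relation $y=Kr$ gives $2^ny_n-2^{n-1}y_{n-1}=2^{n-1}r_n$, and we have $((\mathcal Q+V)y)_n=y_n-y_{n-1}$. By induction, $2^nx_n$ is a polynomial in $n$ of degree less than $k$ on $1\le n\le n_0$. On this range $u_n=1$, so $x_n\in[\frac12,\frac32]$.

Put $d=\lceil\log_2(4k)\rceil$ and suppose that $kd<n_0$. The $k$-th difference of the polynomial with step $d$ vanishes, so $\sum_i(-1)^i\binom ki2^{-id}x_{n_0-id}=0$. Hence
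$$\tfrac12\le\tfrac32\big((1+2^{-d})^k-1\big)\le\tfrac32(e^{1/4}-1)<\tfrac12,$$
a contradiction. ∎

This span contains the $k$-th fixed-point iterate and the $k$-th preconditioned GMRES iterate started from zero.

## 3. Preconditioner for the $\mathcal O(\Delta t)$ Scheme

This section uses no property of $\mathcal P$ other than (2.4).

### 3.1. Construction of the preconditioner

For now, let $0\le V\le\sigma_0$ with $\sigma_0\ge1$. The upper bound is removed in Theorem 3.5. Put
$$\ell=\log(mN\sigma_0),\qquad \sigma_j=2^{-j}\sigma_0,\qquad G_j=(\mathcal Q+\sigma_j)^{-1},\qquad F_j=\sigma_j^{1/2}G_j.$$
Let $J$ be the first index with $\sigma_J\le1/N$. Then $J\lesssim\ell$ and $\sigma_J\ge1/(2N)$.

For $1\le j\le J$ define
$$\bar\theta_j=(\mathcal Q+V+\sigma_j)^{-1}[V].$$
By (2.5), $0\le\bar\theta_j\le1$. This function is the probability that the Markov chain $\mathcal P$ is absorbed by $V$ before it leaves $Z$ or is stopped at rate $\sigma_j$. We work with approximations $\theta_j:Z\to[0,1]$ such that
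$$\|\theta_j-\bar\theta_j\|_\infty\le\frac1{4\sigma_0N}. \tag{3.1}$$
We also set $\theta_0=0$, and $\varphi_j=1-\theta_j$ for all $j$.

The method has stages $k=0,\dots,J$. At stage $k$ the functions $\theta_0,\dots,\theta_k$ are available, and the matrix to be inverted is
$$\mathcal T=\mathcal Q+V+s,\qquad s=\begin{cases}\sigma_{k+1},&k<J,\\0,&k=J.\end{cases} \tag{3.2}$$
Thus stage $k<J$ produces $\theta_{k+1}$, and stage $J$ solves (2.3). For a family of vectors $a=(a_{jl})_{0\le l\le j\le k}$ and a vector $r$, define
$$\mathcal Sa=\sum_{0\le l\le j\le k}\varphi_jF_la_{jl},\qquad(\mathcal Rr)_{jl}=F_l\varphi_jr. \tag{3.3}$$
The preconditioned form of $\mathcal Tu=b$ is
$$\mathcal Ma=\mathcal Rb,\qquad u=\mathcal Sa,\qquad\text{where }\mathcal M=\mathcal R\mathcal T\mathcal S. \tag{3.4}$$

Let $\pi=(\mathcal Q^\top)^{-1}[1]$, which costs one shifted solve. Then $\pi=1+\mathcal P^\top[\pi]\ge1$ and $\sum_z\pi_z\le mN$. All inner products, adjoints, singular values and unmarked norms refer to
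$$\langle x,y\rangle=\sum_z\pi_zx_zy_z$$
and its direct sums. In particular, $\|x\|_\infty\le\|x\|\le\sqrt{mN}\|x\|_\infty$. The adjoint $\mathcal P^*=\pi^{-1}\mathcal P^\top\pi$ is nonnegative and satisfies $\mathcal P^*[1]\le1$. Consequently $\|\mathcal P\|\le1$.

### 3.2. Auxiliary estimates

Put $q=\mathcal Q[1]\ge0$ and $q^*=\mathcal Q^*[1]\ge0$. Define
$$\Gamma(x,y)_z=\sum_{z'}\mathcal P_{zz'}(x_z-x_{z'})(y_z-y_{z'})+q_zx_zy_z,\qquad\Gamma(x)=\Gamma(x,x).$$
Expanding the products gives
$$\mathcal Q[xy]=x\,\mathcal Q[y]+y\,\mathcal Q[x]-\Gamma(x,y), \tag{3.5}$$
$$\mathcal E(x):=\langle x,\mathcal Qx\rangle=\tfrac12\langle1,\Gamma(x)\rangle+\tfrac12\langle x,q^*x\rangle\ge0. \tag{3.6}$$
For a function $W\ge0$ we write $\|x\|_W^2=\mathcal E(x)+\langle x,Wx\rangle$. The first lemma controls a commutator by such a weight.

**Lemma 3.1.** *Let $0\le\theta\le1$, $\varphi=1-\theta$ and $W\ge|\mathcal Q[\theta]|+\Gamma(\theta)$. For every $x$ we have $\mathcal E(\varphi x)\le2\|x\|_W^2$, and*
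$$(\mathcal Q\varphi-\varphi\mathcal Q)x=W^{1/2}g\quad\text{for some }g\text{ with }\|g\|\lesssim\|x\|_W.$$

*Proof.* We have $\varphi_zx_z-\varphi_{z'}x_{z'}=\varphi_{z'}(x_z-x_{z'})-x_z(\theta_z-\theta_{z'})$. With (3.6), this gives $\mathcal E(\varphi x)\le2\mathcal E(x)+\langle x,\Gamma(\theta)x\rangle$.

By (3.5), the commutator applied to $x$ equals $\Gamma(\theta,x)-\mathcal Q[\theta]x$. By the Cauchy–Schwarz inequality, its modulus is at most $W^{1/2}(\Gamma(x)^{1/2}+W^{1/2}|x|)$. Finally, $\|\Gamma(x)^{1/2}\|^2\le2\mathcal E(x)$. ∎

The second lemma converts a maximum-norm bound into energy bounds. Its first step is Khas'minskii's argument [16].

**Lemma 3.2.** *Let $0\le B\le2\sigma_0$, $K=(\mathcal Q+B)^{-1}$, $W\ge0$ and $K[W]\le\beta$ with $\beta>0$. The following hold with constants depending only on $\beta$.*

*(i) $\|KW^{1/2}g\|_W\lesssim\ell^{1/2}\|g\|$ for all $g$.*

*(ii) If $B=\sigma$ is a positive constant and $F=\sigma^{1/2}K$, then*
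$$\|F\|\le\sigma^{-1/2},\quad\|\mathcal QF\|\le2\sigma^{1/2},\quad\|FW^{1/2}\|\lesssim\ell^{1/4},\quad\|Fx\|_W\lesssim\ell^{1/4}\|x\|.$$

*Proof.* We first bound $K^*[W]$. Since $\|KW\|_\infty\le\beta$, the matrix
$$K'=\Big(\mathcal Q+B-\frac W{2\beta}\Big)^{-1}=\sum_{n\ge0}\Big(\frac{KW}{2\beta}\Big)^nK$$
is nonnegative, and $K'[1]\le2N$. The function $h=(K')^*[1+B]\ge0$ satisfies
$$(1+B)h-\mathcal P^*[h]=\frac{Wh}{2\beta}+1+B.$$
Hence $h\ge1$. Moreover, $h\le\langle1,h\rangle=\langle K'[1],1+B\rangle\le6\sigma_0mN^2$.

Using $1+\log h_{z'}\le\log h_z+h_{z'}/h_z$ and $\mathcal P^*[1]\le1$, we obtain
$$(\mathcal Q^*+B)[1+\log h]\ge\frac{(\mathcal Q^*+B)[h]}h\ge\frac W{2\beta}.$$
Applying $K^*\ge0$ gives $K^*[W]\le2\beta(1+\log h)\lesssim\ell$. The Cauchy–Schwarz inequality with weights $\pi_zK_{zz'}$ gives
$$|\langle y,W^{1/2}KW^{1/2}x\rangle|^2\le\langle y^2,K[W]\rangle\,\langle x^2,K^*[W]\rangle.$$
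Therefore
$$\|W^{1/2}KW^{1/2}\|\lesssim\ell^{1/2}. \tag{3.7}$$

For (i), let $v=KW^{1/2}g$. Then (3.7) bounds $\|W^{1/2}v\|$, and $\mathcal E(v)\le\langle W^{1/2}v,g\rangle$.

For (ii), we have
$$\mathcal E(Kx)+\sigma\|Kx\|^2=\langle x,Kx\rangle=\mathcal E(K^*x)+\sigma\|K^*x\|^2.$$
This implies $\|K\|\le1/\sigma$ and $\mathcal E(Fx)\le\|x\|^2$. Since $\mathcal QK=I-\sigma K$, the first two bounds follow. The identity also shows that $\|Fx\|^2$ and $\|F^*x\|^2$ are at most $\langle x,Kx\rangle$. Taking $x=W^{1/2}g$ and using (3.7), we find that $\|FW^{1/2}\|$ and $\|W^{1/2}F\|=\|F^*W^{1/2}\|$ are $\mathcal O(\ell^{1/4})$. ∎

We apply these lemmas to the weights
$$U_j=V\varphi_j+\sigma_j\theta_j+|\mathcal Q[\theta_j]|+\Gamma(\theta_j).$$
The functions $\theta_j$ were chosen so that $U_j$ satisfies the hypothesis of Lemma 3.2 for the variable and the shifted operators simultaneously.

**Lemma 3.3.** *The following hold for all available indices $i,j$.*

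*(i) $(\mathcal Q+V)^{-1}[U_j]\le16$, and $G_l[U_j]\le16$ whenever $l\le j$.*

*(ii) $G_l[\varphi_i^2U_j]\le34$ whenever $l\le i$.*

*Proof.* By (2.5), $G_l$ increases with $l$. It is therefore enough to take $l=j$ in (i) and $l=i$ in (ii).

(i) For $j=0$ we have $U_0=V\le\sigma_0$, and (2.5) applies. Let $j\ge1$ and drop the index. By (3.1),
$$\mathcal Q[\theta]=V\varphi-\sigma\theta+\rho,\qquad|\rho|\le1/N.$$
This can be read in two ways:
$$V\varphi=(\mathcal Q+\sigma)[\theta]-\rho,\qquad\sigma\theta=V+\rho-(\mathcal Q+V)[\theta].$$
Let $K=(\mathcal Q+B)^{-1}$, where $B$ is either $\sigma$ or $V$. The corresponding identity and (2.5) give $K[V\varphi+\sigma\theta]\le3$ in both cases. Hence $K[\,|\mathcal Q[\theta]|\,]\le4$. By (3.5),
$$\Gamma(\theta)=2\theta\,\mathcal Q[\theta]+B\theta^2-(\mathcal Q+B)[\theta^2],$$
so $K[\Gamma(\theta)]\le9$. Adding the three bounds proves (i).

(ii) For $i=0$, use $G_0\le(\mathcal Q+V)^{-1}$ and (i). Let $i\ge1$, $\bar\varphi=1-\bar\theta_i$ and $0<t\le1$. Put
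$$g=U_j\mathbf 1_{\{\bar\varphi\ge t\}},\qquad v=G_i[g],\qquad\mu=\max v.$$
Suppose that $\mu>0$ and $v_z=\mu$. Then $g_z\ge\sigma_i\mu>0$, so $\bar\theta_i(z)\le1-t$. On the other hand, $(\mathcal Q+V+\sigma_i)v=g+Vv$ and (i) imply $v\le16+\mu\bar\theta_i$. Evaluation at $z$ gives $\mu\le16/t$.

Since $\bar\varphi^2=\int_0^12t\,\mathbf 1_{\{\bar\varphi\ge t\}}\,dt$, we obtain $G_i[\bar\varphi^2U_j]\le32$. To finish, use $\varphi_i^2\le\bar\varphi^2+1/(2\sigma_0N)$, $U_j\le4\sigma_0$ and $G_i[1]\le N$. ∎

### 3.3. Singular value estimate of the preconditioned system

**Theorem 3.4.** *Assume (2.4), $0\le V\le\sigma_0$ with $\sigma_0\ge1$, and (3.1) for $1\le j\le k$. At stage $k$ there is a matrix $X$ such that*
$$\|\mathcal M\|\lesssim\ell^{5/2},\qquad\mathcal T^{-1}=\mathcal SX\mathcal R,\qquad\|X\|\lesssim\ell^3.$$
*The ratio $\kappa$ of the largest to the smallest nonzero singular value of $\mathcal M$ satisfies $\kappa\lesssim\ell^{11/2}$.*

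*Proof.* There are $\mathcal O(\ell^2)$ block rows and columns. It suffices to bound each block of $\mathcal M$ by $\mathcal O(\ell^{1/2})$ and each block of $X$ by $\mathcal O(\ell)$. Write $\mathcal C_j=\mathcal Q\varphi_j-\varphi_j\mathcal Q$.

*Step 1: the blocks of $\mathcal M$.* A block has the form $F_p\varphi_i(\mathcal Q+V+s)\varphi_jF_l$ with $p\le i$ and $l\le j$. The term containing $s$ has norm at most $s(\sigma_p\sigma_l)^{-1/2}\le1$. Since $\varphi_iV\varphi_j\le U_i^{1/2}U_j^{1/2}$, the term containing $V$ has norm at most
$$\|F_pU_i^{1/2}\|\,\|U_j^{1/2}F_l\|\lesssim\ell^{1/2},$$
by Lemmas 3.2(ii) and 3.3(i).

In the remaining term we move $\mathcal Q$ toward the smaller shift. If $p\le l$, we write
$$F_p\varphi_i\mathcal Q\varphi_jF_l=F_p\varphi_i\varphi_j\mathcal QF_l+F_p\varphi_i\mathcal C_jF_l.$$
The first summand has norm at most $2(\sigma_l/\sigma_p)^{1/2}\le2$. By Lemmas 3.1–3.3, $\mathcal C_jF_lx=U_j^{1/2}g$ with $\|g\|\lesssim\ell^{1/4}\|x\|$. Since $p\le j$, we also have $\|F_pU_j^{1/2}\|\lesssim\ell^{1/4}$. The second summand is therefore $\mathcal O(\ell^{1/2})$.

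If $p>l$, we write
$$F_p\varphi_i\mathcal Q\varphi_jF_l=\mathcal QF_p\varphi_i\varphi_jF_l-F_p\mathcal C_i\varphi_jF_l.$$
Again the first summand has norm at most $2$. Now $l\le\min(i,j)$, so $\mathcal C_i\varphi_jF_lx=U_i^{1/2}g$ with
$$\|g\|\lesssim\|\varphi_jF_lx\|_{U_i}\lesssim\|F_lx\|_{U_i+U_j}\lesssim\ell^{1/4}\|x\|.$$
Together with $\|F_pU_i^{1/2}\|\lesssim\ell^{1/4}$, this proves the bound for $\mathcal M$.

*Step 2: a partition of unity.* For the rest of the proof, set $\varphi_{k+1}=0$. For $0\le j\le k$ let
$$\psi_j=\varphi_j-\varphi_{j+1},\qquad\chi_j=\varphi_j+\varphi_{j+1}.$$
Then $\sum_j\psi_j\chi_j=\varphi_0^2=1$. Put $W_j=U_j+U_{j+1}$ for $j<k$, and $W_k=U_k+\sigma_k$. The choice of $s$ in (3.2) gives $\mathcal T^{-1}[\sigma_k]\le2$. Also $G_l[\sigma_k]\le1$ for $l\le k$, and $\psi_i^2\le\varphi_i^2+\varphi_{i+1}^2$. Lemma 3.3 thus yields
$$\mathcal T^{-1}[W_j]\lesssim1,\qquad G_l[W_j]\lesssim1\ \ (l\le j),\qquad G_p[\psi_i^2W_j]\lesssim1\ \ (p\le i). \tag{3.8}$$

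We have $|\psi_j|\le\varphi_j+\varphi_{j+1}$ for all $j$, $|\psi_j|\le\theta_j+\theta_{j+1}$ for $j<k$, and $|\psi_k|\le1$. Since $0\le s\le\sigma_j$, it follows that
$$|(V+s-\sigma_j)\psi_j|\le3W_j.$$
Consider the two defects
$$D_j=\mathcal T\psi_j-\psi_j(\mathcal Q+\sigma_j),\qquad D_j'=(\mathcal Q+\sigma_j)\psi_j-\psi_j\mathcal T.$$
They equal $(\mathcal Q\psi_j-\psi_j\mathcal Q)\pm(V+s-\sigma_j)\psi_j$. By Lemma 3.1, for every $x$ there are $g,g'$ with
$$D_jx=W_j^{1/2}g,\qquad D_j'x=W_j^{1/2}g',\qquad\|g\|+\|g'\|\lesssim\|x\|_{W_j}. \tag{3.9}$$

*Step 3: an exact formula for the inverse.* The definitions of the defects give
$$\mathcal T^{-1}\psi_j=\psi_jG_j-\mathcal T^{-1}D_jG_j,\qquad\psi_i\mathcal T^{-1}=G_i(\psi_i+D_i'\mathcal T^{-1}).$$
Insert the partition of unity to the right of $\mathcal T^{-1}$ and use the first identity. Then insert it to the left of the remainder and use the second. The result is
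$$\mathcal T^{-1}=\sum_j\psi_jG_j\chi_j-\sum_{i,j}\chi_iG_iH_{ij}G_j\chi_j,\qquad H_{ij}=\psi_iD_j+D_i'\mathcal T^{-1}D_j. \tag{3.10}$$
We claim that
$$\|F_pH_{ij}F_l\|\lesssim\ell\qquad(p\le i,\ l\le j). \tag{3.11}$$
In what follows, the hypotheses of Lemma 3.2 are supplied by (3.8). Let $\|x\|=1$. By (3.9) and Lemma 3.2(ii), $D_jF_lx=W_j^{1/2}g$ with $\|g\|\lesssim\ell^{1/4}$. Lemma 3.2(ii) with the weight $\psi_i^2W_j$ gives
$$\|F_p\psi_iW_j^{1/2}g\|\lesssim\ell^{1/2}.$$
Next let $v=\mathcal T^{-1}W_j^{1/2}g$. We can write $W_j^{1/2}g=(W_i+W_j)^{1/2}\tilde g$ with $|\tilde g|\le|g|$. Lemma 3.2(i) with the weight $W_i+W_j$ then gives $\|v\|_{W_i}\lesssim\ell^{3/4}$. By (3.9),
$$\|F_pD_i'v\|\lesssim\|F_pW_i^{1/2}\|\,\|v\|_{W_i}\lesssim\ell.$$
This proves (3.11).

*Step 4: the matrix $X$.* Let $Y_0=I+\mathcal Q/\sigma_0$, and $Y_l=I-\sigma_lG_{l-1}$ for $l\ge1$. All these matrices have norm at most $3$. We have $F_0Y_0F_0=G_0$, and the resolvent identity gives $F_lY_lF_l=G_l-G_{l-1}$ for $l\ge1$. Hence $G_j=\sum_{l\le j}F_lY_lF_l$, and (3.10) becomes
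$$\mathcal T^{-1}=\sum_{l\le j}(\psi_jF_l)\,Y_l\,(F_l\chi_j)-\sum_{p\le i,\ l\le j}(\chi_iF_p)\,(Y_pF_pH_{ij}F_lY_l)\,(F_l\chi_j).$$
Expand the outer factors $\psi_j$ and $\chi_j$ as $\varphi_j\mp\varphi_{j+1}$. Every nonzero term then consists of a block of $\mathcal S$, a middle factor of norm $\mathcal O(\ell)$, and a block of $\mathcal R$. Each pair of blocks occurs at most eight times. Collecting the middle factors defines $X$ and proves its bound.

Finally, $\mathcal MX\mathcal M=\mathcal R\mathcal T(\mathcal SX\mathcal R)\mathcal T\mathcal S=\mathcal M$. Every $y$ in the range of $\mathcal M$ thus has the preimage $Xy$. Hence all nonzero singular values of $\mathcal M$ are at least $1/\|X\|$. ∎

### 3.4. Convergence analysis in the conjugate gradient setting

**Theorem 3.5.** *Assume (H1). For every diagonal $V\ge0$ and every $b$, a deterministic algorithm using $\mathcal O(\Lambda^8)$ batches, setup included, returns $\tilde u$ with*
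$$\|\tilde u-(\mathcal Q+V)^{-1}b\|_\infty\le\varepsilon\|b\|_\infty.$$

*Proof.* We first cap the potential. Put $\sigma_0=4N/\varepsilon$, $\hat V=\min(V,\sigma_0)$ and $\hat u=(\mathcal Q+\hat V)^{-1}b$. Wherever $V_z>\sigma_0$,
$$(1+\sigma_0)|\hat u_z|\le\|b\|_\infty+\|\hat u\|_\infty\le2N\|b\|_\infty.$$
Since $\hat u-u=(\mathcal Q+V)^{-1}(V-\hat V)\hat u$, (2.5) gives $\|\hat u-u\|_\infty\le\frac\varepsilon2\|b\|_\infty$. We may therefore replace $V$ by $\hat V$, and then $\ell\lesssim\Lambda$.

Consider one stage, with an arbitrary right-hand side $r$. The system $\mathcal Ma=\mathcal Rr$ is consistent, because $X\mathcal Rr$ solves it. Apply conjugate gradients to its normal equations, starting from zero. The classical Chebyshev estimate [17, §6.11], used on the range of $\mathcal M^*$, gives
$$\|\mathcal Ma^{(n)}-\mathcal Rr\|\le2\Big(\frac{\kappa-1}{\kappa+1}\Big)^n\|\mathcal Rr\|.$$
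By Theorem 3.4,
$$\mathcal Sa^{(n)}-\mathcal T^{-1}r=\mathcal SX(\mathcal Ma^{(n)}-\mathcal Rr).$$
Since $\|\mathcal S\|,\|\mathcal R\|\lesssim\ell\sqrt N$, we obtain
$$\|\mathcal Sa^{(n)}-\mathcal T^{-1}r\|_\infty\lesssim\ell^5N\sqrt{mN}\,e^{-2n/\kappa}\|r\|_\infty.$$

At a stage $k<J$, take $r=V[1]$ and clip the result to $[0,1]$. After $\mathcal O(\Lambda^{13/2})$ iterations, this gives a function $\theta_{k+1}$ satisfying (3.1). At stage $J$, take $r=b$. The same number of iterations gives an error of at most $\frac\varepsilon2\|b\|_\infty$.

Each iteration applies $\mathcal M$ and $\mathcal M^*$ once, which takes $\mathcal O(1)$ batches. There are $\mathcal O(\Lambda)$ stages, so the total is $\mathcal O(\Lambda^{15/2})$ batches. ∎

**Remark 3.6.** The theorem holds for every matrix $\mathcal P$ satisfying (2.4), with $\Lambda=\log(mN/\varepsilon)$. This includes classical backward Euler ParaDiag under (H1): divide the all-at-once matrix by its largest diagonal entry $d$ and take $N=dN_t$. It also includes $-\Delta_h+V$ on a box with Dirichlet conditions, where the shifted solves are fast Helmholtz solves.

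**Remark 3.7.** The bound is uniform in $V$, so the value $V_z=+\infty$ is allowed by passing to the limit. This imposes $u_z=0$. Homogeneous Dirichlet conditions on an arbitrary moving set of grid points are therefore covered.

## 4. Preconditioner for the $\mathcal O((\Delta t)^2)$ Scheme

Let $\delta_s(\zeta)=\sum_{i=1}^s(1-\zeta)^i/i$, where $s$ now denotes the order. Move the given starting values into $b$, and let $N$ count the unknown time levels. The exponential BDF$s$ scheme of [1], with an implicit reaction term, becomes
$$\delta_s(\mathcal P)u+f(u)=b. \tag{4.1}$$
For $s=2$ and $f(u)=Vu$, the matrix is $\mathcal T+\frac12\mathcal Q^2$ with $\mathcal T=\mathcal Q+V$. It has no maximum principle, but $\mathcal T$ preconditions it uniformly.

**Lemma 4.1.** *For every $V\ge0$, the matrix $\mathcal H=I+\frac12\mathcal Q\mathcal T^{-1}\mathcal Q$ satisfies $\|\mathcal H\|\le2$ and $\|\mathcal H^{-1}\|\lesssim1$.*

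*Proof.* We have $2\mathcal E(x)=\|\mathcal Qx\|^2+d(x)$, where $d(x)=\|x\|^2-\|\mathcal Px\|^2\ge0$. Likewise, $\|\mathcal Q^*x\|^2\le2\mathcal E(x)$. Given $g$, put
$$h=\mathcal Hg,\qquad v=-\tfrac12\mathcal T^{-1}\mathcal Qg,\qquad w=\mathcal Qv=g-h.$$
Then $\mathcal E(v)\le\frac12\|\mathcal Q^*v\|\|g\|$, so $\|w\|^2\le2\mathcal E(v)\le\|g\|^2$. This proves $\|\mathcal H\|\le2$.

It remains to show that $\|w\|\lesssim\|h\|$. We may assume $\|w\|=1$ and $e:=\|h\|\le1$, and we must bound $e$ from below. We have
$$(\mathcal Q+\tfrac12\mathcal Q^2+V)v=-\tfrac12\mathcal Qh. \tag{4.2}$$
Let $y=(\mathcal Q+\mathcal Q^*)v$. The inner product of (4.2) with $v$ gives
$$\tfrac14\big(\|y\|^2+d(v)\big)+\langle v,Vv\rangle\le\tfrac12(\|y\|+1)e.$$
Hence $\|y\|^2+d(v)+\langle v,Vv\rangle\lesssim e$. Moreover, $\mathcal Q^*w=y-(I-\mathcal P^*\mathcal P)v$ and $\|(I-\mathcal P^*\mathcal P)v\|^2\le d(v)$. Thus
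$$\|\mathcal Qw\|^2\le2\langle w,\mathcal Q^*w\rangle\lesssim e^{1/2}.$$

Write $\approx$ for equality up to $\mathcal O(e^{1/4})$ in norm, and let $\chi=\mathbf 1_{\{V\ge1\}}$. The bound on $\langle v,Vv\rangle$ gives $\chi v\approx0$ and $(1-\chi)Vv\approx0$. By (4.2), $w\approx-Vv$. Therefore
$$w\approx\chi w\approx-\chi\mathcal Pv,\qquad w\approx\mathcal Pw\approx\mathcal P\chi w.$$
These two approximations of $w$ are almost orthogonal:
$$
\begin{aligned}
|\langle\chi\mathcal Pv,\mathcal P\chi w\rangle|&\le\sum_{z,z'}\pi_z\mathcal P_{zz'}|w_{z'}|\big(\chi_{z'}|v_{z'}|+|v_{z'}-(\mathcal Pv)_z|\big)\\
&\le\|\chi v\|+d(v)^{1/2}\lesssim e^{1/2}.
\end{aligned}
$$
Here we used the Cauchy–Schwarz inequality, $\mathcal P^*[1]\le1$, and
$$\sum_{z'}\mathcal P_{zz'}(v_{z'}-(\mathcal Pv)_z)^2\le\mathcal P[v^2]_z-(\mathcal Pv)_z^2.$$
It follows that $1=\langle w,w\rangle\lesssim e^{1/4}$, as required. ∎

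**Theorem 4.2.** *Assume (H1). For every diagonal $V\ge0$, the system $(\delta_2(\mathcal P)+V)u=b$ can be solved with maximum-norm error at most $\varepsilon\|b\|_\infty$ in $\mathcal O(\Lambda^9)$ batches.*

*Proof.* The vector $g=\mathcal Qu$ satisfies $\mathcal Hg=\mathcal Q\mathcal T^{-1}b$, and $u=\mathcal T^{-1}(b-\frac12\mathcal Qg)$. By Lemma 4.1, the iteration
$$g\leftarrow g+\tfrac14\mathcal H^*(\mathcal Q\mathcal T^{-1}b-\mathcal Hg)$$
contracts by an absolute factor less than one. Started from zero, it needs $\mathcal O(\Lambda)$ steps.

Each step uses $\mathcal O(1)$ solves with $\mathcal T$ and $\mathcal T^*$. Theorem 3.5 applies to both. Indeed, $\mathcal P^*$ satisfies (2.4) with $mN^2$ in place of $N$, and its shifted solves are rescaled transposed solves. Because the iteration contracts, a relative inner tolerance $(\varepsilon/m)^c$ with a large absolute constant $c$ suffices. ∎

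## 5. Convergence in the Nonlinear Setting

To apply Theorem 3.5 to (2.2), we need a Newton iteration that converges from a zero initial guess. We assemble one from known ideas: the logistic smoothing of Chen and Mangasarian [18], and Newton estimates under a bound $|f''|\lesssim f'$, as in [19, 20]. For related path-following methods with M-matrices, see [21, 22]. The new point in this section is that every Newton system is reduced to shifted solves.

For a componentwise nondecreasing map $g$, we can always write $g(x)-g(y)=B(x-y)$ with a diagonal secant matrix $B\ge0$.

**Lemma 5.1.** *Let $g,\tilde g$ be componentwise nondecreasing, let $d,\rho\ge0$, and suppose that*
$$g_z(t-d)-\rho\le\tilde g_z(t)\le g_z(t+d)+\rho\qquad\text{for all }z,t.$$
*If $\mathcal Qv+g(v)=\mathcal Q\tilde v+\tilde g(\tilde v)$, then $\|v-\tilde v\|_\infty\le d+N\rho$.*

*Proof.* Since $\mathcal Q[1]\ge0$, we have $(\mathcal Q+B)(\tilde v+d-v)\ge-\rho$ for a secant matrix $B$ of $g$. By (2.5), $\tilde v+d-v\ge-N\rho$. The opposite bound is symmetric. ∎

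**Theorem 5.2.** *Assume (H1) and (H2). For every $\Delta t>0$, a deterministic algorithm computes the solution of (2.2) with maximum-norm error at most $\varepsilon\|b\|_\infty$ in $\mathcal O(\Lambda^{10})$ batches. It accesses $\mathcal N$ only through point values.*

*Proof.* The case $b=0$ is trivial, so we rescale to $\|b\|_\infty=1/N$. Since $f(0)=0$, the secant form and (2.5) give $\|u\|_\infty\le1$. Hence $|f(u)|\le3$, and we may clip every $f_z$ to $[-3,3]$ without changing the solution. Put
$$\nu=2\log(4800N^2/\varepsilon),\qquad\rho=12e^{-\nu},\qquad\eta_*=\frac{\varepsilon}{2\nu N}.$$
Then $N\rho\le\eta/100$ for all $\eta\ge\eta_*/2$. Only such $\eta$ occur below.

*Smoothing.* Let $\xi$ have the distribution function $\Phi(t)=1/(1+e^{-t})$. With $\tau=\eta/20$, define the deterministic function
$$
\begin{aligned}
f_z^\eta(t)&=\mathbb E\,f_z\big(\tau\lfloor(t+\eta\xi)/\tau\rfloor\big)\\
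&=f_z(-\infty)+\sum_{i\in\mathbb Z}\big(f_z(i\tau)-f_z((i-1)\tau)\big)\,\Phi\Big(\frac{t-i\tau}\eta\Big).
\end{aligned}
$$
Let $u^\eta$ solve $\mathcal Qu^\eta+f^\eta(u^\eta)=b$, and put $\eta'=(1-\frac1{20\nu})\eta$.

The event $|\xi|>\nu$ has probability at most $2e^{-\nu}$. Outside it, $|\eta\xi|\le\nu\eta$ and $|\eta\xi-\eta'\xi|\le\eta/20$. Rounding moves an argument by at most $\eta/20$. Lemma 5.1 therefore gives
$$\|u^\eta-u\|_\infty\le(\nu+0.06)\eta,\qquad\|u^\eta-u^{\eta'}\|_\infty\le0.11\eta. \tag{5.1}$$
Since $|\Phi''|\le\Phi'$, we have $|(f^\eta_z)''|\le(f_z^\eta)'/\eta$. As $e^{1/4}-\frac54<0.035$, it follows for $|r|\le\eta/4$ that
$$|f_z^\eta(t+r)-f_z^\eta(t)-(f_z^\eta)'(t)r|\le0.035\,\eta\,(f_z^\eta)'(t). \tag{5.2}$$

*One Newton step.* Suppose that $\|v-u^\eta\|_\infty\le\eta/4$. In the terms of the series with $|v_z-i\tau|>\nu\eta$, replace $\Phi$ by the nearer of $0$ and $1$, and replace $\Phi'$ by $0$. The tails then telescope. Using $\mathcal O(\nu)$ evaluations of $f$, we obtain $y$ and $B\ge0$ with
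$$|y-f^\eta(v)|+\eta\,|B-(f^\eta)'(v)|\le\rho.$$
Let $v^+=v+(\mathcal Q+B)^{-1}(b-\mathcal Qv-y)$. By (5.2),
$$|(\mathcal Q+B)(v^+-u^\eta)|=|f^\eta(u^\eta)-y-B(u^\eta-v)|\le0.035\,\eta B+\rho.$$
By (2.5), $\|v^+-u^\eta\|_\infty\le0.045\eta$. We compute $v^+$ with error at most $\eta/100$. By (5.1), the computed vector is within $0.165\eta\le\eta'/4$ of $u^{\eta'}$, so the step can be repeated with $\eta'$.

*Counting.* For every $\eta$ we have $\|u^\eta\|_\infty\le4N$. We can thus start from $v=0$ with $\eta=16N$. We stop after the first step with $\eta\le\eta_*$, which takes $\mathcal O(\Lambda^2)$ steps. By (5.1), the final error is at most $2\nu\eta\le\varepsilon/N$.

Every Newton right-hand side has maximum norm $\mathcal O(N)$, so the required relative tolerances are polynomial in $\varepsilon/N$. By Theorem 3.5, each step costs $\mathcal O(\Lambda^8)$ batches. ∎

**Remark 5.3.** Suppose only that $\mathcal N(t,x,u)-\mu u$ satisfies (H2), with $0\le\mu\Delta t\le\frac12$. Put $\gamma=1-\mu\Delta t$. Then $\gamma^n\mathbf u_n$ solves a scheme of the form (2.1) with the nonincreasing nonlinearity
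$$v\mapsto\gamma^{n-1}\big(\mathcal N_n(\gamma^{-n}v)-\mu\gamma^{-n}v\big).$$
Since $\gamma^{-N}\le e^{2\mu T}$, Theorem 5.2 holds with $\Lambda+\mu T$ in place of $\Lambda$. This covers the Allen–Cahn equation, but the dependence on $\mu T$ is polynomial and not logarithmic.

## 6. Convergence for the $\mathcal O((\Delta t)^s)$ Schemes, $2\le s\le6$

For $s\le6$, the BDF methods are strongly zero-stable: the only zero of $\delta_s$ in the closed unit disc is the simple zero $\zeta=1$ [23, §III.3]. Hence
$$w_s(\zeta)=\frac1{\delta_s(\zeta)}-\frac1{1-\zeta}=\sum_{i\ge0}w_{s,i}\zeta^i$$
has geometrically decaying coefficients. Let $\omega_s=\sum_i|w_{s,i}|$.

**Theorem 6.1.** *Assume (H1) and (H2), and let $2\le s\le6$. Suppose that $\mathcal N$ is Lipschitz in $u$ with constant $L$, and that $L\Delta t\le1/(4\omega_s)$. Then (4.1) can be solved with maximum-norm error at most $\varepsilon\|b\|_\infty$ in $\mathcal O(\Lambda^{11})$ batches. No restriction is placed on $LT$.*

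*Proof.* Let $\Psi(v)$ be the solution $u$ of the first-order problem
$$\mathcal Qu+f(u)=b+\mathcal Q\,w_s(\mathcal P)(b-f(v)).$$
Since $\delta_s(\mathcal P)^{-1}=\mathcal Q^{-1}+w_s(\mathcal P)$, equation (4.1) is equivalent to $u=\Psi(u)$. For a secant matrix $B\ge0$,
$$\Psi(v)-\Psi(v')=-(\mathcal Q+B)^{-1}\mathcal Q\,w_s(\mathcal P)(f(v)-f(v')).$$
By (2.5), $\|(\mathcal Q+B)^{-1}\mathcal Q\|_\infty\le2$. Thus $\Psi$ contracts in the maximum norm with factor $2\omega_sL\Delta t\le\frac12$.

As $\|\Psi(0)\|_\infty\lesssim N\|b\|_\infty$, it suffices to perform $\mathcal O(\Lambda)$ iterations, each with a relative tolerance that is a small multiple of $\varepsilon/N$. In each iteration we truncate $w_s$ after $\mathcal O(\Lambda)$ terms and apply Theorem 5.2. ∎

## 7. Cost for the Model Problem

Consider $\mathcal L=a\Delta-c$ with $a>0$ and $c\ge0$ on a box, with homogeneous Dirichlet conditions and centered differences on a uniform grid. The sine transform diagonalizes $A$, so a shifted solve takes $\mathcal O(m\log m)$ operations and parallel depth $\mathcal O(\log m)$. Apart from sums, which are computed by binary trees, the vector operations in each of our batches form $\mathcal O(1)$ parallel stages. Theorem 5.2 therefore has the following consequence.

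**Corollary 7.1.** *For this operator and any $\mathcal N$ satisfying (H2), the whole trajectory (2.1) can be computed deterministically, with maximum-norm error at most $\varepsilon\|b\|_\infty$, using $\mathcal O(N_tN_x\Lambda^{13})$ operations and parallel depth $\mathcal O(\Lambda^{11})$. Exact arithmetic operations, rounding, elementary functions and scalar evaluations of $\mathcal N$ are counted at unit cost. The constants do not depend on $a$, $c$, $T$, $\Delta t$ or $\mathcal N$.*

This includes the nonlinearities $-e^u$ and, for odd $p$, $-u^p$ from the experiments in [1], multiplied by arbitrary nonnegative space-time coefficients.

## 8. Conclusion

For scalar equations with a discrete maximum principle, a time-invariant Exp-ParaDiag solver is enough to handle an arbitrary nonnegative space-time potential with polylogarithmic overhead. The same holds for continuous nonincreasing reaction terms, unconditionally at first order and under a Lipschitz step restriction up to order six. Jacobian averaging, by comparison, can require almost as many iterations as there are time steps.

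The guarantees are asymptotic. The exponents are large and have not been optimized, and we have neither analyzed rounding errors nor run numerical experiments. Systems of equations, nonlinear or time-dependent diffusion, and wave equations are not covered. A natural next question is the true growth of the condition number in Theorem 3.4, which will decide how useful the preconditioner is in practice.

## References

1. G. Garai and N. Chamakuri, *Exp-ParaDiag: Time-parallel exponential integrators for parabolic PDEs*, arXiv:2603.04350.
2. M. J. Gander, S.-L. Wu and T. Zhou, *Time parallelization for hyperbolic and parabolic problems*, Acta Numer. 34 (2025).
3. Y. Maday and E. M. Rønquist, *Parallelization in time through tensor-product space-time solvers*, C. R. Math. 346 (2008).
4. E. McDonald, J. Pestana and A. Wathen, *Preconditioning and iterative solution of all-at-once systems for evolutionary partial differential equations*, SIAM J. Sci. Comput. 40 (2018).
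5. M. J. Gander and S.-L. Wu, *Convergence analysis of a periodic-like waveform relaxation method for initial-value problems via the diagonalization technique*, Numer. Math. 143 (2019).
6. M. J. Gander and L. Halpern, *Time parallelization for nonlinear problems based on diagonalization*, in Domain Decomposition Methods in Science and Engineering XXIII, Springer, 2017.
7. H. Egger and A. Schafelner, *A parallel-in-time solver for nonlinear degenerate time-periodic parabolic problems*, arXiv:2502.21013.
8. G. Li, Q. Lin, S.-L. Wu and Z. Zhou, *Linear convergence of parareal algorithm for semilinear parabolic equations*, arXiv:2606.03516.
9. Z. Lu et al., *Towards a modern theory of time parallelization for nonlinear ODEs*, arXiv:2612.35749.
10. P. Concus and G. H. Golub, *Use of fast direct methods for the efficient numerical solution of nonseparable elliptic equations*, SIAM J. Numer. Anal. 10 (1973).
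11. M. B. Cohen, J. Kelner, J. Peebles, R. Peng, A. B. Rao, A. Sidford and A. Vladu, *Almost-linear-time algorithms for Markov chains and new spectral primitives for directed graphs*, STOC 2017.
12. M. Filoche and S. Mayboroda, *Universal mechanism for Anderson and weak localization*, Proc. Natl. Acad. Sci. USA 109 (2012).
13. J. H. Bramble, J. E. Pasciak and J. Xu, *Parallel multilevel preconditioners*, Math. Comp. 55 (1990).
14. M. Griebel, *Multilevel algorithms considered as iterative methods on semidefinite systems*, SIAM J. Sci. Comput. 15 (1994).
15. M. J. Gander and S. Güttel, *PARAEXP: A parallel integrator for linear initial-value problems*, SIAM J. Sci. Comput. 35 (2013).
16. R. Z. Khas'minskii, *On positive solutions of the equation $\mathfrak Au+Vu=0$*, Theory Probab. Appl. 4 (1959).
17. Y. Saad, *Iterative Methods for Sparse Linear Systems*, 2nd ed., SIAM, 2003.
18. C. Chen and O. L. Mangasarian, *A class of smoothing functions for nonlinear and mixed complementarity problems*, Comput. Optim. Appl. 5 (1996).
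19. F. Bach, *Self-concordant analysis for logistic regression*, Electron. J. Stat. 4 (2010).
20. M. B. Cohen, A. Mądry, D. Tsipras and A. Vladu, *Matrix scaling and balancing via box constrained Newton's method and interior point methods*, FOCS 2017.
21. A. Vladu, *Breaking the barrier of self-concordant barriers: Faster interior point methods for M-matrices*, arXiv:2504.20619.
22. C.-H. Liu, A. Sidford and T.-W. Tu, *Near-optimal parallel M-matrix scaling*, arXiv:2610.22302.
23. E. Hairer, S. P. Nørsett and G. Wanner, *Solving Ordinary Differential Equations I*, 2nd ed., Springer, 1993.
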